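# Subquadratic Compressed Sensing of Quantized Tensor Trains without Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary tensor with $d$ modes, bounded tensor-train (TT) rank and interactions of order at most $s$ has $O(d)$ parameters, but it may have $\Theta(d^s)$ nonzero entries. We ask how many random Fourier measurements an efficient algorithm needs to recover it. We give a polynomial-time algorithm that uses $\widetilde O(d^{\alpha_s})$ measurements, where
$$\alpha_s=2-\frac{4}{2^{\lfloor s/2\rfloor}+2^{\lceil s/2\rceil}}<2 .$$
It assumes no sparsity, incoherence or conditioning. With Walsh–Hadamard measurements it recovers every such tensor whose interactions have order exactly $s$. With the four-point Fourier transform in each mode, interactions of different orders may be mixed. For every even $s$, we prove that no estimator of low polynomial degree achieves a smaller exponent from slightly noisy measurements. We also prove that, for Walsh–Hadamard measurements of mixed orders, such estimators achieve no exponent independent of $s$.

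## 1. Introduction

A quantized tensor train (QTT) stores a vector of length $2^d$ as a $2\times\cdots\times2$ tensor of small TT rank $r$. Index its entries by subsets $S\subseteq[d]$, and identify it with the polynomial
$$f(z)=\sum_{S\subseteq[d]}f_Sz^S,\qquad z^S=\prod_{i\in S}z_i,\qquad f_S\in\mathbb R .$$
A random Walsh–Hadamard measurement is then the value of $f$ at a uniform point of $\{\pm1\}^d$. Let $\mathcal V_s$ and $\mathcal V_{=s}$ be the spaces of tensors supported on $|S|\le s$ and on $|S|=s$.

Shao [1] studied recovery of tensors in $\mathcal V_s$ of low TT rank. That paper proves a restricted isometry property (RIP) under an additional sparsity assumption. It also shows that $O(d^{s+1}\log d)$ measurements give a good initializer for alternating least squares. The first bound is at least the sparsity, and the second exceeds $\dim\mathcal V_s$. Neither tells us how many measurements the rank constraint itself saves.

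Exhaustive search needs only $\widetilde O(dr^2)$ measurements (Remark 4.8). An RIP argument cannot come close to this. If $z$ is the first sampled point, the tensor with $f_S=z^S$ for $|S|=s$ has TT rank at most $s+1$ and satisfies $f(z)^2=\binom ds\|f\|^2$. Without sparsity, an RIP therefore needs $\Omega(d^s)$ measurements.

We show that efficient recovery is nevertheless possible with fewer than $d^2$ measurements. The exponents for $s=2,3,4,5,6$ are $1,\frac43,\frac32,\frac53,\frac74$. Three lines of earlier work are relevant.

**Tensor recovery.** The guarantees for iterative hard thresholding [2] and Riemannian gradient descent [3] rest on an RIP. For completion of incoherent $s$-way tensors of side $d$, efficient methods use about $d^{s/2}$ entries [4, 5]. One of our steps estimates the Gram matrix of an unfolding, as in [5]. Our truncation step is Grasedyck's hierarchical SVD [6], with an error bound adapted to low interaction order.

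**Tensor regression.** The tensors in $\mathcal V_{=s}$ of low TT rank are the multilinear case of the block-sparse tensor trains of Götte, Schneider and Trunschke [7]. Their sample bounds, based on [8], are governed by the ambient polynomial space. The bounds in [9] use weighted sparsity. The logarithmic sample bound of [10] measures error relative to $\|f\|_\infty$, which can be of order $d^{s/2}\|f\|$ here.

Spectral methods with nonlinearly transformed measurements are familiar from phase retrieval [11]. Chen and Meka [12] use them to learn polynomials of boundedly many Gaussian linear forms. Tabanelli et al. [13] learn random compositional targets layer by layer. Our targets are arbitrary members of the class and can depend on $d$ independent linear forms. We know of no earlier efficient guarantee for this class with an exponent bounded in $s$.

**Computational lower bounds.** We use the low-degree estimation framework and cumulant inequality of Schramm and Wein [14]. Our bound for mixed orders adapts the superorthogonal polynomials of Oko, Song, Suzuki and Wu [15], who used them for statistical query bounds in Gaussian space.

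### 1.1 Contributions

For fixed $s\ge2$ and bounded rank, we prove the following.

- **Recovery (Theorem 4.5).** Polynomial time and $\widetilde O(d^{\alpha_s})$ measurements suffice for $\mathcal V_{=s}$ under Walsh–Hadamard sampling, and for all of $\mathcal V_s$ under four-point Fourier sampling. Noise is allowed. Without noise, the dependence on the accuracy is polylogarithmic.
- **A matching lower bound (Theorem 5.4).** For even $s$, low-degree estimators fail with $d^{\alpha_s-\varepsilon}$ slightly noisy measurements in both models.
- **A separation of the two transforms (Theorem 5.6).** For $\mathcal V_s$ under Walsh–Hadamard sampling, the exponent needed by low-degree estimators tends to infinity with $s$. In this setting $\widetilde O(d^{s/2})$ measurements suffice (Remark 4.7).

The lower bounds are unconditional statements about a class of estimators. They do not prove hardness for all polynomial-time algorithms.

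### 1.2 Organization

Section 2 sets up the model. Section 3 describes the algorithm, and Section 4 analyzes it. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. Constants $C,c>0$ depend only on $s$ unless stated otherwise. For vectors $u,v$ indexed by subsets of disjoint ground sets, $u\otimes v$ has entries $(u\otimes v)_{S\cup T}=u_Sv_T$.

In Sections 2–4, $d$ is a power of two. This is arranged by appending variables on which $f$ does not depend. Put $h=\log_2(2d)$. All intervals in these sections are dyadic, and $J^-,J^+$ are the halves of $J$. The *hull* of a nonempty set is the smallest interval containing it.

### 2.2 Structured recovery model

Let $q\in\{2,4\}$. A measurement is an independent copy of
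$$(z,y),\qquad y=f(z)+\sigma\xi,$$
where the coordinates of $z$ are independent uniform $q$-th roots of unity. The noise $\xi$ is independent of $z$. It is standard Gaussian if $q=2$, and has independent standard Gaussian real and imaginary parts if $q=4$.

The case $q=2$ is the sampling scheme of [1]. The case $q=4$ samples the Fourier transform of the tensor after each mode is padded with zeros to length four. In both cases the monomials $z^S$ are orthonormal.

**Definition 2.1.** A tensor $f$ is *admissible* if $q=2$ and $f\in\mathcal V_{=s}$, or if $q=4$ and $f\in\mathcal V_s$.

### 2.3 Interval unfoldings

For $g\in\mathcal V_s$, an interval $I$ and $1\le j\le s$, define a matrix with rows indexed by the $j$-subsets $S$ of $I$ and columns by all $T\subseteq[d]$:
$$G_{I,j}[S,T]=g_{S\cup T}\,\mathbf 1[T\cap I=\emptyset].$$
The *dyadic rank* of $g$ is the largest rank of these matrices. An interval is separated from its complement by at most two TT bonds, so TT rank $r$ implies dyadic rank at most $r^2$.

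When $\|g\|\le1$, define the weight
$$w(I)=\frac{|I|}{d}+\sum_S|S\cap I|\,g_S^2 .$$
It is additive, and
$$|I|\le d\,w(I),\qquad \|G_{I,j}\|_F^2\le w(I)\le s+1,\qquad \sum_{J\subseteq I}w(J)\le h\,w(I).\tag{1}$$
Let $\Lambda$ be the set of powers of two in $[1/d,2s+2]$. Let $\bar w(I)\le 2w(I)$ be the least element of $\Lambda$ that is at least $w(I)$. The algorithm does not know these weights.

### 2.4 Concentration

Bonami's inequality [16, Theorem 9.21] states that a polynomial $P$ of degree $t$ in independent uniform signs satisfies
$$\|P\|_{L^p}\le(p-1)^{t/2}\|P\|_{L^2},\qquad p\ge2.\tag{2}$$
It also applies when $q=4$, because a uniform fourth root of unity equals $\frac{1+\mathrm i}2(x+\mathrm ix')$ for independent signs $x,x'$.

**Lemma 2.2 (Empirical moments).** Let $y=g(z)+\sigma\xi$, with $g\in\mathcal V_s$ and $\|g\|,\sigma\le1$. Let $\zeta$ be $|y|^2$ or $y\overline{v(z)}$, where $v\in\mathcal V_s$ and $\|v\|\le1$. Let each of $\phi(z)\in\mathbb C^{N_1}$ and $\psi(z)\in\mathbb C^{N_2}$ list an orthonormal system in $\mathcal V_s$, or its conjugate. With probability at least $1-\delta$, the mean of $m$ copies of $Z=\operatorname{Re}(\zeta\phi\psi^{\mathsf T})$ differs from $\mathbb EZ$ in operator norm by at most
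$$C\log^C\!\Big(\frac{3mN_1N_2}\delta\Big)\Big(\sqrt{\frac{N_1+N_2}m}+\frac{\sqrt{N_1N_2}}m\Big).$$

*Proof.* Hölder's inequality and (2) give $\mathbb E\|Z^{\mathsf T}u\|^2\le CN_2$ and $\mathbb E\|Zu'\|^2\le CN_1$ for unit vectors $u,u'$. They also give $(\mathbb E\|Z\|^p)^{1/p}\le(Cp)^C\sqrt{N_1N_2}$.

Thus $\|Z\|$ exceeds $C\log^C(3m/\delta)\sqrt{N_1N_2}$ with probability at most $\delta/(2m^2)$. Setting $Z$ to zero on that event changes its mean by at most $C\sqrt{N_1N_2}/m$. Apply the rectangular matrix Bernstein inequality [17, Theorem 1.6] to the truncated matrices. ∎

## 3. Algorithm

The main task is to estimate an admissible $g$ of dyadic rank at most $R$ when $\|g\|,\sigma\le1$. We use squared measurements to learn dictionaries for parts of the column spaces of the $G_{I,j}$. We then use the measurements themselves to fit $g$. An outer iteration applies both stages to successive residuals.

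Set
$$L=d^{\,2-\alpha_s},\qquad L_j=L^{2^{j-1}},\qquad m_0=d^2/L=d^{\alpha_s}.$$
The sequence $2^{a-1}(s-2a+2)$ is nondecreasing for $1\le a\le\lfloor s/2\rfloor$, and its last term is $2/(2-\alpha_s)$. Hence
$$L_a^{\,s-2a+2}\le d^2\qquad(1\le a\le s/2).\tag{3}$$

### 3.1 Tight and loose interactions

Singletons are *tight*. A larger set $S$ with hull $J$ is *tight* if at least one of its two parts $S'=S\cap J^\pm$ is tight and satisfies $|J|/2<L_{|S'|}$. All other nonempty sets are *loose*. By induction, the hull of a loose set has length at least $2L$.

Let $\Pi^{\rm t}$ and $\Pi^{\rm l}$ be the coordinate projections onto tight and loose sets. Tight sets are few, while the loose part of a column will be a short combination of dictionary elements.

**Lemma 3.1 (Number of tight sets).** An interval of length $\ell$ contains at most $Ch^{j-1}\ell\,n_j(\ell)$ tight sets of size $j$, where
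$$n_j(\ell)=\prod_{i=1}^{j-1}\min(\ell,L_i)\le L_j/L .$$

*Proof.* The case $j=1$ is clear. Otherwise fix a hull $J$ of length $2\ell'$, one of its halves, and the size $a$ of a tight part with $\ell'<L_a$. By induction, the number of such sets is at most
$$Ch^{a-1}\ell'n_a(\ell')\,\ell'^{\,j-a}=Ch^{a-1}\ell'n_j(\ell').$$
Sum over the choices, using $\sum_J|J|\le h\ell$. ∎

### 3.2 Dictionaries from squared measurements

A *dictionary* is a finite set of vectors of norm at most one. We build dictionaries $\mathcal D_{I,j}$ of vectors indexed by the $j$-subsets of $I$.

For $\Pi\in\{\Pi^{\rm t},\Pi^{\rm l}\}$, the dictionaries of smaller order determine the products
$$\mathcal P^\Pi_{J,j}=\{\Pi(u\otimes u'):\ u\in\mathcal D_{J^-,a},\ u'\in\mathcal D_{J^+,j-a},\ 1\le a<j\}.$$
For $J=\{i\}$, this set is instead $\{\Pi e_{\{i\}}\}$ if $j=1$, and empty otherwise. Put $\mathcal P^\Pi_{\subseteq B,j}=\bigcup_{J\subseteq B}\mathcal P^\Pi_{J,j}$.

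For disjoint intervals $B,B'$ and $j$-subsets $S\subseteq B$, $T\subseteq B'$, let
$$M_{B,B'}[S,T]=\tfrac q4\operatorname{Re}\mathbb E\big[|y|^2\,\overline{z^S}z^T\big].$$

**Algorithm 1.** For $j=1,\dots,s-1$, take a fresh batch of measurements and do the following.

1. For all disjoint $B,B'$, form the empirical version $\widehat M_{B,B'}$ of $M_{B,B'}$.
2. For both choices of $\Pi$ and every $\lambda\in\Lambda$, project $\Pi\widehat M_{B,B'}\Pi$ in Frobenius norm onto the following convex set $\mathcal C$.
   - For $\Pi^{\rm t}$, it consists of the matrices on tight rows and columns with nuclear norm at most $\lambda$.
   - For $\Pi^{\rm l}$, it is $K_j\lambda^2(d/L)\operatorname{conv}\{0,\pm uu'^{\mathsf T}:u\in\mathcal P^\Pi_{\subseteq B,j},\ u'\in\mathcal P^\Pi_{\subseteq B',j}\}$.
3. Let $\mathcal D_{I,j}$ consist of both sets $\mathcal P^\Pi_{\subseteq I,j}$ and the left singular vectors of all matrices from step 2 with $B,B'\subseteq I$.

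By induction, each dictionary has at most $d^C$ elements. The radii $K_j$ and the remaining parameters are chosen in Section 4.

### 3.3 Estimating contractions

**Algorithm 2.** The input is $I$, $j$ and a vector $v$ with $\|v\|\le1$. The output estimates $G_{I,j}v$. We first discard the entries of $v$ on sets that meet $I$ or have more than $s-j$ elements, since they do not affect $G_{I,j}v$.

For $j=1$, estimate each entry $\operatorname{Re}\mathbb E[y\,\overline{z_iv(z)}]$ by its sample mean.

For $j\ge2$, split $G_{I,j}v$ into blocks according to the hull $J$ and the sizes $a,b\ge1$ of the parts in $J^-,J^+$. Each block is a matrix
$$H[S,T]=\operatorname{Re}\mathbb E\big[y\,\overline{v(z)z^Sz^T}\big],\qquad S\subseteq J^-,\quad T\subseteq J^+,$$
and it satisfies
$$Hu'=G_{J^-,a}(u'\otimes v),\qquad H^{\mathsf T}u=G_{J^+,b}(u\otimes v),\qquad \operatorname{rank}H\le R,\qquad\|H\|_F^2\le w(J).\tag{4}$$
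Exchanging the roles of the halves if necessary, assume $a\le b$. Estimate $H$ as follows.

1. Set $\mathcal U=\mathcal D_{J^-,a}$ and $\mathcal U'=\mathcal D_{J^+,b}$.
2. If $|J|/2<L_a$, form empirical versions $\widehat H_1,\widehat H_2$ of $H_0=\Pi^{\rm t}H\Pi^{\rm t}$ from two fresh batches. Add the $R$ leading left singular vectors of $\widehat H_1\widehat H_2^{\mathsf T}$ to $\mathcal U$.
3. Using (4), recursively compute estimates $\hat x_u$ of $H^{\mathsf T}u$ for $u\in\mathcal U$, and $\hat x_{u'}$ of $Hu'$ for $u'\in\mathcal U'$.
4. For vector coefficients $c_u,c_{u'}$, write $Z(c)=\sum_uuc_u^{\mathsf T}+\sum_{u'}c_{u'}u'^{\mathsf T}$ and $|c|=\sum_u\|c_u\|+\sum_{u'}\|c_{u'}\|$. Return $Z(c)$ for a minimizer of
$$\|Z(c)\|_F^2-2\sum_u\langle c_u,\hat x_u\rangle-2\sum_{u'}\langle c_{u'},\hat x_{u'}\rangle\qquad\text{subject to }|c|\le\rho.\tag{5}$$

All blocks share the two batches in step 2. All recursive calls share one further collection of fresh measurements.

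### 3.4 Truncation

Given $\hat f\in\mathcal V_s$, let $P_I$ be the following orthogonal projection on the tensor factor belonging to $I$. It fixes the constants. In each order $1\le j\le s$, it projects onto the $r^2$ leading left singular vectors of the $(I,j)$ unfolding of $\hat f$. It vanishes in higher orders.

Let $\mathcal T(\hat f)$ be the result of applying all the $P_I$ to $\hat f$, with longer intervals first. The outer iteration adds an estimate of the residual to the current iterate and then applies $\mathcal T$.

## 4. Analysis of the algorithm

Until Section 4.3, $g$ is admissible with dyadic rank at most $R$, and $\|g\|,\sigma\le1$. Let $\varepsilon,\delta\in(0,1/2)$.

The letter $K$ denotes a quantity $(2R\log(2d/\delta)/\varepsilon)^C$, where $C$ may change between occurrences. This form is preserved when $\varepsilon$ is replaced by $1/K$, or $\delta$ by $\delta/d^C$, a bounded number of times. We absorb the logarithms of Lemma 2.2 into $K$. A bound $K\sqrt{m_0/m}$ can be made smaller than any prescribed $1/K$ by a batch size $m$ of the form $Km_0$.

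### 4.1 Accuracy of the dictionaries

The next lemma is the only step that needs admissibility rather than just $g\in\mathcal V_s$.

**Lemma 4.1 (Second moments).** Let $g^{B,B'}$ be the part of $g$ on sets meeting both $B$ and $B'$. Then
$$\|M_{B,B'}-G_{B,j}G_{B',j}^{\mathsf T}\|_F^2\le C\big(w(B)+w(B')\big)\|g^{B,B'}\|^2 .$$

*Proof.* The noise does not contribute to $M_{B,B'}$, so we need the coefficient of the character $z^S\overline{z^T}$ in $|g|^2$. Write $g=g_{00}+g_{10}+g_{01}+g_{11}$, where the two indices record whether a set meets $B$ and $B'$. Products that do not involve both intervals contribute nothing.

The product $g_{10}\overline{g_{01}}$ contributes $(G_{B,j}G_{B',j}^{\mathsf T})[S,T]$. Its conjugate contributes the same amount if $q=2$, and zero if $q=4$. This accounts for the factor $q/4$.

The product $g_{11}\overline{g_{00}}$ and its conjugate contribute nothing. For $q=4$, each contains the variables of $B\cup B'$ with exponents of one sign only. For $q=2$, the coefficient is a sum of terms $g_{S\cup T\cup U}\,g_U$, and these vanish because $g\in\mathcal V_{=s}$.

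What remains is $2\operatorname{Re}\big(g_{11}\overline{(g_{10}+g_{01})}\big)+|g_{11}|^2$. By (2), its squared $L^2$ norm is at most $C\|g_{11}\|^2(w(B)+w(B'))$. Bessel's inequality finishes the proof. ∎

A vector $x$ is *$(\varepsilon,\lambda)$-represented* by a dictionary if there are scalars $c_u$ with
$$\Big\|x-\sum_uc_uu\Big\|\le\varepsilon\sqrt\lambda,\qquad\sum_u|c_u|\le K\sqrt\lambda .$$
In order $j$, call $\Pi^{\rm t}$ *visible at $\lambda$* if $d\lambda\ge L_j$. The projection $\Pi^{\rm l}$ is always visible. Our goal is the following property.

> $\mathsf D_j(\varepsilon)$: for every $I$, every $\lambda\in\Lambda$ with $\lambda\ge w(I)$, every $\Pi$ visible at $\lambda$ and every $\|v\|\le1$, the vector $\Pi G_{I,j}v$ is $(\varepsilon,\lambda)$-represented by $\mathcal D_{I,j}$.

**Lemma 4.2 (Products).** Suppose $\mathsf D_a(\varepsilon')$ holds for all $a<j$, where $\varepsilon'=(\varepsilon/(9sR))^2$. Let $\lambda\in\Lambda$ with $\lambda\ge w(J)$, let $\Pi$ be visible at $\lambda$ in order $j$, and let $\|v\|\le1$. Then the part of $\Pi G_{J,j}v$ on sets with hull $J$ is $(\varepsilon,\lambda)$-represented by $\mathcal P^\Pi_{J,j}$.

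*Proof.* This is immediate for $j=1$. Otherwise consider a block $H$ as in (4). Let $Q_a,Q_b$ be the sums of the projections visible at $\lambda$ in orders $a,b$, and put $H'=Q_aHQ_b$.

The matrices $H$ and $H'$ agree on the sets selected by $\Pi$. Indeed, if $\Pi=\Pi^{\rm t}$, then $d\lambda\ge L_j$, so $Q_a$ and $Q_b$ are identities. If a set is loose, then each of its parts $S'$ is either loose or satisfies $L_{|S'|}\le|J|/2\le d\lambda$.

Discard the singular values of $H'$ below $\sqrt{\varepsilon'\lambda}$, at a cost of at most $\sqrt{R\varepsilon'\lambda}$. Each remaining singular triple $(\tau,x,x')$ contributes
$$\tau xx'^{\mathsf T}=\tau^{-1}(H'x')(H'^{\mathsf T}x)^{\mathsf T}.$$
By (4), both factors have norm at most $\sqrt\lambda$ and are $(2\varepsilon',\lambda)$-represented. Substituting their representations changes the term by at most $8\varepsilon'\lambda/\tau\le8\sqrt{\varepsilon'\lambda}$. The resulting coefficients have absolute sum at most $K\sqrt\lambda$.

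Sum over at most $R$ triples and $s$ blocks, and apply $\Pi$. The error is at most $9sR\sqrt{\varepsilon'\lambda}=\varepsilon\sqrt\lambda$. ∎

**Lemma 4.3 (Dictionary guarantee).** With suitable parameters, Algorithm 1 uses $Km_0$ measurements and achieves $\mathsf D_j(\varepsilon)$ for all $j<s$ with probability at least $1-\delta$.

*Proof.* We induct on $j$. Put $\mu=c\varepsilon^4$ and $p_0=2h/\mu$. Choose a sufficiently small $\varepsilon_1=1/K$, depending only on $\varepsilon,R,h$. By induction, we may assume that Lemma 4.2 holds with accuracy $\varepsilon_1$. Condition on the earlier batches.

Fix $I,\lambda,\Pi,v$ as in $\mathsf D_j$, and assume that $v$ vanishes on sets meeting $I$. Call $J\subseteq I$ *heavy* if $w(J)>\mu\lambda$. There are at most $h/\mu$ heavy intervals. By Lemma 4.2, the part of $\Pi G_{I,j}v$ on sets with heavy hull is $(\varepsilon/2,\lambda)$-represented.

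Let $B_1,\dots,B_p$ be the maximal subintervals of $I$ that are not heavy. Each is $I$ itself or half of a heavy interval, so $p\le p_0$. Stack the matrices $F_i=\Pi G_{B_i,j}$ into a matrix $F$. The rest of $\Pi G_{I,j}v$ is $Fv$. We represent it by estimating $\Gamma=FF^{\mathsf T}$, whose blocks are $\Gamma_{ik}=F_iF_k^{\mathsf T}$.

*Population error.* Write $M_{ik}=\Pi M_{B_i,B_k}\Pi$. A set meets at most $s$ of the $B_i$, so $\sum_{i\ne k}\|g^{B_i,B_k}\|^2\le s\lambda$. Lemma 4.1 and (1) give
$$\sum_{i\ne k}\|M_{ik}-\Gamma_{ik}\|_F^2+\sum_i\|\Gamma_{ii}\|_F^2\le C\mu\lambda^2.\tag{6}$$

*Sampling error.* For $i\ne k$, let $\mathcal C$ be the corresponding convex set in Algorithm 1. We claim that
$$\operatorname{dist}_F(\Gamma_{ik},\mathcal C)^2\le\frac{\mu\lambda^2}{p_0^2},\qquad \nu:=\sup_{Z\in\mathcal C}|\langle\widehat M_{ik}-M_{ik},Z\rangle|\le\frac{\mu\lambda^2}{p_0^2}.\tag{7}$$

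Suppose first that $\Pi=\Pi^{\rm t}$. The nuclear norm of $\Gamma_{ik}$ is at most $\|F_i\|_F\|F_k\|_F\le\lambda$, so $\Gamma_{ik}\in\mathcal C$. By Lemma 3.1 and visibility, the numbers of tight rows and columns are at most
$$Kd\lambda\,L_j/L\le K\lambda^2m_0 .$$
Lemma 2.2 gives $\nu\le K\lambda^2\sqrt{m_0/m}$.

Suppose next that $\Pi=\Pi^{\rm l}$. For a unit vector $x$, split $F_ix$ by hulls $J$ and apply Lemma 4.2 to each piece at scale $\bar w(J)$. The errors have disjoint supports, so their sum has norm at most $\varepsilon_1\sqrt{2h\lambda}$. Only hulls with $w(J)\ge L/d$ occur. The coefficients therefore have absolute sum at most
$$K\sum_J\sqrt{w(J)}\le K\sqrt{d/L}\sum_Jw(J)\le K\lambda\sqrt{d/L}.$$
The same holds for $F_kx$.

Now $\Gamma_{ik}=\sum_x(F_ix)(F_kx)^{\mathsf T}$, where $x$ runs over an orthonormal basis of the row space of $F_i$. This sum has at most $R$ terms. For a suitable $K_j$ of the form $K$, it lies within $CR\varepsilon_1\sqrt h\,\lambda$ of $\mathcal C$. This gives the first bound in (7), by the choice of $\varepsilon_1$. Lemma 2.2, applied to each pair $u,u'$, gives
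$$\nu\le K\lambda^2\frac{d}{L\sqrt m}\le K\lambda^2\sqrt{m_0/m}.$$

In both cases, a batch of size $Km_0$ proves (7). Only $d^C$ concentration events are involved, and none depends on $v$.

*Representation.* Let $\widetilde\Gamma_{ik}$ be the projection computed by the algorithm. For every $Z\in\mathcal C$, its minimality gives
$$\|\widetilde\Gamma_{ik}-M_{ik}\|_F^2\le\|Z-M_{ik}\|_F^2+4\nu .$$
Set $\widetilde\Gamma_{ii}=0$. Then (6) and (7) yield $\|\widetilde\Gamma-\Gamma\|_F\le C\sqrt\mu\,\lambda$.

Let $x=F(F^{\mathsf T}F+\sqrt\mu\,\lambda\,\mathrm{Id})^{-1}v$. The SVD of $F$ shows that $\|x\|\le\mu^{-1/4}\lambda^{-1/2}$ and $Fv-\Gamma x=\sqrt\mu\,\lambda x$. Consequently,
$$\|Fv-\widetilde\Gamma x\|\le C\mu^{1/4}\sqrt\lambda\le\tfrac\varepsilon2\sqrt\lambda .$$
Finally, expand $\widetilde\Gamma x$ in the left singular vectors of the blocks $\widetilde\Gamma_{ik}$. These vectors belong to $\mathcal D_{I,j}$. The coefficients have absolute sum at most $\sum_{i,k}\|\widetilde\Gamma_{ik}\|_F\|x\|\le K\sqrt\lambda$. ∎

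### 4.2 Contraction error

**Lemma 4.4.** For fixed $I,j,v$ and suitable parameters, Algorithms 1 and 2 use $Km_0$ measurements. With probability at least $1-\delta$, they estimate $G_{I,j}v$ within $\varepsilon\sqrt{w(I)}$.

*Proof.* For $j=1$, each entry has error at most $K/\sqrt m\le\varepsilon/\sqrt d$, since $m_0\ge d$. This suffices by (1).

Let $j\ge2$, assume the result for smaller orders, and put $\eta=\varepsilon/(2\sqrt{sh})$. Fix a block $H$, and write $\lambda=\bar w(J)$ and $\ell=|J|/2$. By (1), it suffices to estimate $H$ with squared Frobenius error at most $2\eta^2\lambda$.

*Existence of a good fit.* We show that some $c^*$ satisfies
$$\|H-Z(c^*)\|_F\le\tfrac\eta2\sqrt\lambda,\qquad|c^*|\le K_*\sqrt\lambda,\tag{8}$$
where $K_*\ge1$ is known and has the form $K$. Take dictionaries of accuracy $\eta/(8R)$.

If $\Pi$ is visible in order $a$, expand $\Pi H=\sum_x(\Pi Hx)x^{\mathsf T}$ over an orthonormal basis of the row space of $H$. By (4) and Lemma 4.3, it is within $\eta\sqrt\lambda/8$ of some $Z(c)$ with $|c|\le K\sqrt\lambda$. If $\ell\ge L_a$, both projections are visible and (8) follows.

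If $\ell<L_a$, write
$$H=\Pi^{\rm l}H+\Pi^{\rm t}H\Pi^{\rm l}+H_0 .$$
The preceding argument handles the first term, and its transpose handles the second. By Lemma 3.1, $H_0$ is supported on a known $N_1\times N_2$ submatrix, or a smaller one, where
$$N_1=K\ell L_a/L,\qquad N_2=N_1L_a^{\,b-a}.$$
Since $b-a\le s-2a$, inequality (3) gives
$$N_1\le\sqrt{N_1N_2}\le K\ell d/L\le K\lambda m_0.\tag{9}$$

Write $\widehat H_i=H_0+E_i$, so that
$$\widehat H_1\widehat H_2^{\mathsf T}-H_0H_0^{\mathsf T}=E_1\widehat H_2^{\mathsf T}+H_0E_2^{\mathsf T}.$$
For $m\ge N_1$, Lemma 2.2 gives $\|E_2\|\le K\sqrt{N_2/m}$. The row spaces of $\widehat H_2$ and $H_0$ have dimension at most $N_1$, and the first is independent of $E_1$. The same lemma therefore bounds the restrictions of $E_1$ and $E_2$ to these respective spaces by $K\sqrt{N_1/m}$. By (9),
$$e:=\|\widehat H_1\widehat H_2^{\mathsf T}-H_0H_0^{\mathsf T}\|\le K\sqrt{N_1/m}\,\big(\sqrt\lambda+\sqrt{N_2/m}\big)\le K\lambda\sqrt{m_0/m}.$$

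Let $P$ project onto the vectors added in step 2. Since $\operatorname{rank}H_0\le R$, the $(R+1)$-st singular value of $\widehat H_1\widehat H_2^{\mathsf T}$ is at most $e$. Hence $\|(\mathrm{Id}-P)H_0\|_F^2\le2Re$, which is at most $\eta^2\lambda/16$ for a batch of size $Km_0$. The matrix $PH_0$ equals $Z(c)$ for some $c$ with $|c|\le\sqrt{R\lambda}$. This proves (8).

*The convex program.* Run the recursive calls with accuracy $\varepsilon'=\eta^4/(32K_*^2)$ and failure probability $\delta/d^C$. Their inputs are independent of their measurements, so a union bound covers all of them. Let $X$ be the largest norm of the estimates in step 3, and set $\rho=4K_*^2\eta^{-2}X$. Note that $X\le2\sqrt\lambda$.

Some feasible $c$ satisfies $\|H-Z(c)\|_F\le\eta\sqrt\lambda$. If $\|H\|_F\le\eta\sqrt\lambda$, take $c=0$. Otherwise (8) gives $\langle H,Z(c^*)\rangle\ge\eta^2\lambda/2$. One of the vectors $H^{\mathsf T}u$, $Hu'$ then has norm at least $\eta^2\sqrt\lambda/(2K_*)$. Thus $X\ge\eta^2\sqrt\lambda/(4K_*)$, and $c^*$ is feasible.

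On the feasible set, objective (5) differs from $\|Z(c)-H\|_F^2-\|H\|_F^2$ by at most $2\rho\varepsilon'\sqrt\lambda$. The output therefore has squared error at most $\eta^2\lambda+4\rho\varepsilon'\sqrt\lambda\le2\eta^2\lambda$. ∎

### 4.3 Truncation and recovery guarantee

**Theorem 4.5 (Subquadratic recovery).** Fix $s\ge2$. Let $f$ be a fixed admissible tensor with TT rank at most $r$ and $\|f\|\le1$. Given $r$, $\sigma\ge0$, $\varepsilon,\delta\in(0,1/2)$ and
$$m=\Big\lceil d^{\alpha_s}\Big[2r\Big(1+\frac\sigma\varepsilon\Big)\log\frac d{\varepsilon\delta}\Big]^{C}\Big\rceil$$
measurements, the algorithm returns $\hat f$ with $\|\hat f-f\|\le\varepsilon$ with probability at least $1-\delta$. Its running time is $m^{O_s(1)}$.

*Proof.* Apply Lemma 4.4 with $I=[d]$, $v=e_\emptyset$ and each $j$, and estimate $g_\emptyset$ by a sample mean. Then project onto the admissible space. This estimates a normalized residual $g$ to any accuracy $1/K$ from $Km_0$ measurements.

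*Truncation.* Let $\hat f$ be admissible. By the Eckart–Young theorem, $\|\hat f-P_I\hat f\|^2$ is at most the squared norm of $\hat f-f$ on the sets meeting $I$. For an orthogonal projection $P$, we have $\|x-Px'\|^2\le\|x-Px\|^2+\|x-x'\|^2$. A set of size at most $s$ meets at most $sh$ intervals. Hence
$$\|\mathcal T(\hat f)-\hat f\|^2\le\sum_I\|\hat f-P_I\hat f\|^2\le sh\|\hat f-f\|^2.\tag{10}$$

Just after $P_I$ is applied, the unfolding between $I$ and its complement has rank at most $sr^2+1$. Later projections act entirely inside or entirely outside $I$, so they do not increase this rank. They also preserve interaction order. Thus $\mathcal T(\hat f)$ is admissible and has dyadic rank at most $sr^2+1$.

*Iteration.* Start from $f_0=0$. Suppose that $f_t$ is admissible, has dyadic rank at most $sr^2+1$, and satisfies $\|f-f_t\|\le\beta=2^{-t}$, where $\beta>\varepsilon$. Subtracting $f_t(z)$ from fresh measurements and rescaling gives measurements of $g=(f-f_t)/(\beta+\sigma)$. Its norm and noise level are at most one, and its dyadic rank is at most $R=(s+1)r^2+1$.

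Compute an estimate $\hat g$ with error at most
$$\frac{\beta}{2(\beta+\sigma)(1+\sqrt{sh})},$$
and put $f_{t+1}=\mathcal T(f_t+(\beta+\sigma)\hat g)$. By (10), $\|f-f_{t+1}\|\le\beta/2$. A union bound over $\lceil\log_2(1/\varepsilon)\rceil$ rounds gives the claim.

*Running time.* The recursion has depth at most $s$ and branches $d^C$ ways. Each step is an average, an SVD, or a semidefinite program of polynomial size. We count real arithmetic operations and treat SVDs as exact. The convex programs need only additive accuracy $1/(Kd^C)$, since such errors change only the constants above. ∎

**Remark 4.6 (Noiseless recovery).** For $\sigma=0$, the cost is polylogarithmic in $1/\varepsilon$. A final TT-SVD [18] gives TT rank at most $r$ and multiplies the error by at most $1+\sqrt{d-1}$, which the logarithm absorbs. Tensors with integer entries of size $d^{O(1)}$ are recovered exactly by rescaling and rounding.

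**Remark 4.7 (Mixed orders for $q=2$).** For arbitrary $f\in\mathcal V_s$ of TT rank at most $r$, omit Algorithm 1 and apply step 2 of Algorithm 2 to each whole block $H$. Then $N_1=\ell^a$, $N_2=\ell^b$ and $\sqrt{N_1N_2}\le\lambda d^{s/2}$. This replaces (9), so Theorem 4.5 holds with $d^{s/2}$ in place of $d^{\alpha_s}$.

**Remark 4.8 (Unrestricted computation).** The tensors in $\mathcal V_s$ with TT rank at most $r$ and norm at most one have an $\varepsilon$-net of log-cardinality $O(dr^2\log(dr/\varepsilon))$ [2; 1, Lemma 4.2]. For a net point $f'$ and $\sigma\le1$, the variable $|y-f'(z)|^2$ has mean $\|f-f'\|^2+\sigma^2\mathbb E|\xi|^2$ and, by (2), variance at most $C$. Minimizing a median-of-means estimate over the net gives error $O(\varepsilon)$ with high probability from $C\varepsilon^{-4}dr^2\log(dr/\varepsilon)$ measurements.

## 5. Lower bounds for low-degree estimators

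Call the sampled points $z^{(1)},\dots,z^{(m)}$ the *design*. An estimator $\hat f$ has *degree $D$* if each entry is a polynomial of degree at most $D$ in the real and imaginary parts of the measurements. Its coefficients may depend on the design in any way. We construct priors on unit-norm tensors for which such estimators do essentially no better than $\hat f=0$.

### 5.1 A cumulant criterion

We use two known results. Write $\operatorname{cum}$ for the joint cumulant.

First, suppose that a scalar $x$ is estimated from $X+\xi$, where $\xi$ is an independent standard Gaussian vector. Schramm and Wein [14, Fact 1.1, Theorem 2.2 and Section 2.5] show that every polynomial estimator of degree $D$ has mean squared error at least
$$\mathbb Ex^2-\sum_{t=0}^D\frac1{t!}\sum_{i_1,\dots,i_t}\operatorname{cum}(x,X_{i_1},\dots,X_{i_t})^2.\tag{11}$$
They take $x$ to be a function of $X$. The general case follows by passing to $\mathbb E[x\mid X]$.

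Second, for a partition $\tau$ of a finite index set, the Leonov–Shiryaev formula [19] states that
$$\operatorname{cum}\Big(\prod_{a\in T}X_a:T\in\tau\Big)=\sum_{\pi:\ \pi\vee\tau=\hat1}\ \prod_{B\in\pi}\operatorname{cum}(X_a:a\in B),\tag{12}$$
where $\hat1$ is the partition with one block.

Let $p$ be a random element of $\mathcal V_s$. A *slot* specifies a point $z^{(i)}$ and a sign, and stands for $p(z^{(i)})$ or its conjugate according to that sign. Different slots may carry the same point and sign. For a nonempty set $A$ of slots, let $n(A)$ be the number of distinct point indices in it. With the points held fixed, define:

- $\kappa_p(A)$, the joint cumulant of the $|A|$ slot variables;
- $\kappa_p^*(A)$, the joint cumulant of the $n(A)$ products formed by multiplying the slots at each point.

In this section, the norm of a cumulant is its $L^2$ norm over independent uniform points. The symbol $\lesssim$ hides a factor $(2|A|)^{C|A|}$. Both cumulants are polynomials of degree at most $s|A|$ in the underlying signs. By Hölder's inequality and (2), each product of cumulants or moments below has norm $\lesssim$ the product of the norms. Sums over partitions also cost only such a factor.

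**Lemma 5.1 (Grouping).** Suppose that $b>0$ satisfies $b(A)b(A')\le b(A\cup A')$ whenever the disjoint slot sets $A,A'$ share a point. Then $\|\kappa_p(A)\|\lesssim b(A)$ for all $A$ if and only if $\|\kappa_p^*(A)\|\lesssim b(A)$ for all $A$.

*Proof.* Formula (12) writes $\kappa_p^*(A)$ as a sum of products $\prod_{B\in\pi}\kappa_p(B)$ over partitions connected through shared points. The blocks of such a partition can be ordered so that each shares a point with its predecessors. Hence $\prod_Bb(B)\le b(A)$, which proves one direction.

For the converse, solve (12) for its one-block term and substitute repeatedly. This writes $\kappa_p(A)$ as a signed sum of products $\prod_B\kappa_p^*(B)$, again over connected partitions. The terms are indexed by trees of nested subsets of $A$ with at most $2|A|$ nodes. There are at most $(2|A|)^{C|A|}$ such trees. ∎

**Lemma 5.2 (Criterion).** Let $P\in\mathcal V_s$ be random, with $\mathbb EP=0$ and $P_\emptyset=0$. Suppose that $\|\kappa^*_P(A)\|\lesssim\Delta^{n(A)-1}$ for all $A$, and that $m\Delta^2\le1$. Let $f$ be $\theta$ times a sum of $M$ independent copies of $P$ on disjoint variables, and suppose $\|f\|=1$. Then every estimator of degree $D$ satisfies
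$$\mathbb E\|\hat f-f\|^2\ge1-M\theta^2m\Delta^2\sum_{t=1}^D\big(Ct^C\theta^2/\sigma^2\big)^t.$$

*Proof.* Lemma 5.1 gives $\|\kappa_P(A)\|\lesssim\Delta^{n(A)-1}$. Condition on the design, divide the measurements by $\sigma$, and apply (11) to each $f_S$. The terms with $t=0$ vanish. By Parseval's identity, summing over $S$ replaces $f_S$ by $f(z^{(0)})$ and averages the squared modulus over a new point $z^{(0)}$.

Expand real and imaginary parts by multilinearity. It remains to bound $\|\kappa_f(A)\|^2$, where $A$ has one slot at $z^{(0)}$ and $t$ slots at $n\ge1$ design points.

Cumulants add over the $M$ copies. As functions of the points, these $M$ terms are independent. They have mean zero because $\mathbb E_{z^{(0)}}P(z^{(0)})=0$. Therefore
$$\|\kappa_f(A)\|^2=M\theta^{2t+2}\|\kappa_P(A)\|^2\lesssim M\theta^{2t+2}\Delta^{2n}.$$
At most $m^n(2t)^t$ tuples in (11) involve exactly $n$ design points. Sum over $n\le t\le D$, using $(m\Delta^2)^n\le m\Delta^2$. ∎

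### 5.2 Sharpness of the exponent

Let $s=2k$. Here $L$ is an integer chosen below, and again $L_j=L^{2^{j-1}}$. Define random polynomials
$$p_1=L^{-1/2}\sum_{i=1}^L\chi_iz_i,\qquad p_{j+1}=L_j^{-1/2}\sum_{l=1}^{L_j}u^{(l)}p_j^{(l)}.$$
The $\chi_i$ are independent uniform signs, and the $p_j^{(l)}$ are independent copies of $p_j$. The variables of each copy are followed by $L_j$ new variables, and $u^{(l)}$ is one of these, chosen uniformly and independently. Successive summands occupy successive ranges of variables.

By induction, $p_j$ lies in $\mathcal V_{=j}$, has norm one and mean zero, and occupies $jL_j$ variables. Summing polynomials on successive ranges increases their largest TT rank by at most two. Multiplying them does not increase it. Thus $p_j$ has TT rank at most $2j$.

A point is *neutral* in $A$ if the signs of its slots sum to zero modulo $q$. Otherwise it is *charged*. If $A$ has $n_1$ charged and $n_2$ neutral points, put
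$$\omega(A)=\tfrac12n_1+n_2-\mathbf 1[n_1=0].$$
A neutral point has at least two slots, so
$$\omega(A)\le|A|/2-\mathbf 1[n_1=0].\tag{13}$$

Moreover, $\omega(A\cup A')\le\omega(A)+\omega(A')$ whenever the disjoint slot sets $A,A'$ share a point. Indeed, $n_1/2+n_2$ is subadditive at each point. If one set has only neutral points, a shared point saves one unit. If both have only neutral points, so does their union, which saves a second unit.

**Lemma 5.3 (Nested cumulants).** Put $\Delta_j=\sqrt L/L_j$. For $j\le k$, both $\|\kappa_{p_j}(A)\|$ and $\|\kappa^*_{p_j}(A)\|$ are $\lesssim\Delta_j^{\omega(A)}$.

*Proof.* By Lemma 5.1, it suffices to bound $\kappa$. Write $t=|A|$.

For $j=1$, the cumulant is zero if $t=1$. Otherwise it equals $L^{-t/2}$ times the $t$-th cumulant of a sign, times a sum of $L$ independent unimodular variables. These variables have mean zero when $n_1>0$. The norm is thus $\lesssim L^{-(t-1)/2}$ if $n_1>0$, and $\lesssim L^{1-t/2}$ if $n_1=0$. Both bounds suffice by (13).

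For the inductive step, consider one summand $up$, with $p=p_j$. We first show that
$$\|\kappa^*_{up}(A)\|\lesssim\Delta_j^{\omega(A)}L_j^{-\mathbf 1[n_1>0]/2}.\tag{14}$$
At a neutral point, the slots of $u$ multiply to one. This proves (14) when $n_1=0$.

Suppose $n_1>0$. Independence and (12) give
$$\kappa^*_{up}(A)=\sum_{\pi\vee\pi'=\hat1}\ \prod_{B\in\pi}\kappa^*_u(B)\prod_{B'\in\pi'}\kappa^*_p(B').\tag{15}$$
Here $\pi,\pi'$ partition the points of $A$, and each point carries all its slots. In a nonzero term, every neutral point is a singleton of $\pi$. Connectivity then forces every block of $\pi'$ to contain a charged point. The factors involving $p$ therefore contribute $\Delta_j^{n_1/2+n_2}$.

Any joint moment of the $u$-products at a nonempty set of charged points is an average of $L_j$ independent, centered, unimodular variables. Its norm is $L_j^{-1/2}$. Expanding cumulants in moments shows that the factors involving $u$ contribute $\lesssim L_j^{-1/2}$. This proves (14).

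The right side of (14) satisfies the hypothesis of Lemma 5.1, so it also bounds $\|\kappa_{up}(A)\|$.

If $n_1>0$, then $\kappa_{up}(A)$ has mean zero over the points. To see this, multiply the $L_j$ new coordinates of one charged point by a primitive $q$-th root of unity. This preserves the distribution of the points and multiplies the cumulant by a number other than one.

Adding the $L_j$ independent summands now gives
$$\|\kappa_{p_{j+1}}(A)\|\lesssim\Delta_j^{\omega(A)}L_j^{-t/2+\mathbf 1[n_1=0]}.$$
By (13), the right side is at most $(\Delta_j/L_j)^{\omega(A)}=\Delta_{j+1}^{\omega(A)}$. ∎

**Theorem 5.4 (Matching lower bound).** Let $s\ge2$ be even, $q\in\{2,4\}$ and $\varepsilon\in(0,1)$. There is $c=c(s,\varepsilon)>0$ and, for every large $d$, a prior on unit-norm tensors in $\mathcal V_{=s}$ of TT rank at most $s+2$ with the following property. If $m\le d^{\alpha_s-\varepsilon}$ and $\sigma\ge d^{-c}$, then every estimator of degree at most $d^c$ satisfies
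$$\mathbb E\|\hat f-f\|^2\ge1-o(1).$$

*Proof.* Let $P$ be the product of two independent copies of $p_k$ on successive ranges. Expand $\kappa_P^*(A)$ as in (15). By Lemma 5.3, the term for $(\pi,\pi')$ has norm $\lesssim\Delta_k^{\,n_1+2n_2-n_0}$, where $n_0$ counts the blocks of $\pi$ and $\pi'$ containing only neutral points.

Form the connected bipartite multigraph whose vertices are the blocks and whose edges are the points. Root a spanning tree. Each nonroot block counted by $n_0$ has its own parent edge, and that edge is a neutral point. Hence $n_0\le n_2+1$, and
$$\|\kappa_P^*(A)\|\lesssim\Delta_k^{\,n(A)-1}.$$

Take $M=\lceil d^{\varepsilon/4}\rceil$ copies of $P$ on successive ranges, and put $\theta=M^{-1/2}$. Let $L$ be the largest integer with $2kML_k\le d$. The resulting $f$ has norm one and TT rank at most $s+2$. For large $d$,
$$\Delta_k^{-2}=L_k^{\,2-2^{1-k}}=L_k^{\alpha_s}\ge d^{\alpha_s-\varepsilon}.$$
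Lemma 5.2 applies, and its sum is $o(1)$ for sufficiently small $c$. ∎

For odd $s$, multiplying the construction for $s-1$ by one fixed new variable gives the lower exponent $\alpha_{s-1}$.

### 5.3 Mixed orders under Walsh–Hadamard sampling

For $q=2$, the term $g_{11}g_{00}$ in Lemma 4.1 can survive when orders are mixed. We show that this obstruction affects all low-degree estimators. The Gaussian analogue of the next lemma is due to Oko et al. [15]. We need exact orthogonality on the cube.

**Lemma 5.5 (Superorthogonality on the cube).** For every $k\ge2$ there is $s$ such that, for all large $L$, some symmetric polynomial $p$ on $\{\pm1\}^L$ has the following properties. It has degree at most $s$, mean zero and norm one. For $1\le j\le k$, the Walsh coefficients of $p^j$ of orders $1,\dots,k$ vanish.

*Proof.* Let $T$ be standard Gaussian. By Lyapunov's convexity theorem, $\mathbb R$ has a partition $E_1,\dots,E_k$ with $\mathbb E[T^l\mathbf 1_{E_a}(T)]=\mathbb E[T^l]/k$ for $0\le l\le k$. The function $v=\sum_aa\mathbf 1_{E_a}$ is nonconstant and is a zero of
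$$\Phi(Q)=\big(\operatorname{Cov}(Q(T)^j,T^l)\big)_{1\le j,l\le k}.$$

The functions $v(T)^{j-1}(T^l-\mathbb ET^l)$ are linearly independent. Indeed, a relation restricts on each $E_a$ to a polynomial identity in $T$, and a Vandermonde argument in $a$ then applies. The derivative of $\Phi$ at $v$ is therefore surjective. Polynomials are dense in Gaussian $L^{2k}$, so this derivative is invertible on some $k^2$-dimensional space $W$ of polynomials.

Thus $Q\mapsto\Phi(v+Q)$ is a polynomial map on $W$ with a nondegenerate zero at the origin. Such a zero persists under small changes of the coefficients. First replace $v$ by a fixed polynomial close to it in $L^{2k}$. Then replace $T$ by $T_L=L^{-1/2}\sum_iz_i$, whose moments converge to those of $T$.

For all large $L$, we obtain a polynomial $Q$ of bounded degree such that $Q(T_L)$ has positive variance and $\operatorname{Cov}(Q(T_L)^j,T_L^l)=0$ for $j,l\le k$. Let $p$ be $Q(T_L)$, centered and normalized. This preserves the covariance conditions. They give the claim, because $p^j$ is symmetric and $\sum_{|S|=l}z^S$ is a polynomial of degree $l$ in $T_L$. ∎

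**Theorem 5.6 (No uniform exponent for mixed orders).** Let $q=2$. For every $\beta>0$ there are $s$ and $c>0$ and, for every large $d$, a prior on unit-norm tensors in $\mathcal V_s$ of TT rank at most $s+3$ with the following property. If $m\le d^\beta$ and $\sigma\ge d^{-c}$, then every estimator of degree at most $d^c$ satisfies $\mathbb E\|\hat f-f\|^2\ge1-o(1)$.

*Proof.* Fix an integer $k\ge4\beta+2$, on which constants may now depend. Put $L=M=\lfloor\sqrt d\rfloor$ and $\theta=L^{-1/4}$. With $p$ from Lemma 5.5 and independent uniform signs $\chi_i$, let
$$P(z)=L^{-1/4}p(\chi z),\qquad \chi z=(\chi_1z_1,\dots,\chi_Lz_L).$$
A polynomial of degree $s$ in one linear form has TT rank at most $s+1$. Placing the copies in Lemma 5.2 on successive ranges gives a tensor $f$ of norm one and TT rank at most $s+3$.

We verify the cumulant bound with $\Delta=L^{-k/4}$. For $n(A)=1$ it follows from (2). For $n(A)\ge2$, let $a_i$ be the number of slots at point $i$. Centering does not change the cumulant, so we may replace $p^{a_i}$ by $\phi_i=p^{a_i}-\mathbb Ep^{a_i}$. For any set $U$ of these points,
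$$\mathbb E_z\Big(\mathbb E_\chi\prod_{i\in U}\phi_i(\chi z^{(i)})\Big)^2=\mathbb E_\chi\prod_{i\in U}\psi_i(\chi),\qquad\psi_i(\chi)=\sum_S(\phi_i)_S^2\,\chi^S .$$
We always have $\|\psi_i\|\le\|\phi_i\|^2\le(2a_i)^{Ca_i}$. If $a_i\le k$, then $\phi_i$ is symmetric and supported on $k<|S|\le sk$. Its squared coefficients are therefore at most $CL^{-k}$, so $\|\psi_i\|\le CL^{-k/2}$.

By Hölder's inequality and (2), each point with $a_i\le k$ contributes a factor $\Delta$ to the norm of the joint moment. Each other point contributes $L^{-a_i/4}\le\Delta$ through the normalization of $P$. Expanding the cumulant in moments gives $\|\kappa^*_P(A)\|\lesssim\Delta^{n(A)}$.

Finally, $M\theta^2m\Delta^2=mL^{-(k-1)/2}\le1$ for large $d$. Lemma 5.2 completes the proof. ∎

## 6. Conclusion

For admissible tensors of bounded TT rank, polynomial-time recovery needs only $\widetilde O(d^{\alpha_s})$ measurements, with $\alpha_s<2$ at every interaction order. For even $s$, the exponent $2-2^{1-s/2}$ matches a lower bound for low-degree estimators. For even $s\ge4$, it exceeds the exponent one attained by exhaustive search. When orders are mixed, the transform matters: four-point Fourier measurements retain the subquadratic bound, while low-degree estimators need an unbounded exponent with Walsh–Hadamard measurements.

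Several questions remain open. For odd $s$, our exponents $\alpha_{s-1}$ and $\alpha_s$ do not meet. The recovery guarantee holds for each fixed tensor, not for all tensors with a single design. The powers of $r$ and of the logarithms, and the exponent of the running time, depend on $s$ and have not been optimized. We have not tested the algorithm numerically. Finally, the lower bounds require polynomially small noise and concern low-degree estimators only.
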